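# Tuning by misclassification error can make logistic regression with image covariates inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression with combined $L_1$ and Sobolev penalties returns both a classifier and a coefficient image. An and Zhang noticed in simulations that the image need not improve as the sample grows. They suspected the tuning rule, which minimizes a validated misclassification rate. We determine when this rule recovers the image. For Gaussian covariates with Haar eigenvalues $l^{-a}$, $a>1$, and a coefficient image with an edge, $M$-fold cross validation is consistent if and only if $a<2$. The Haar design of An and Zhang has $a=2$. Tuning by misclassification also harms classification itself. For $a>3/2$ the excess error has exact order $n^{-2/3}$, whereas tuning by deviance gives the smaller order $n^{-(2a+1)/(2a+3)}$. The proofs rest on matching upper and lower risk bounds over the two-parameter family of estimators.

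## Introduction

Classifiers with image covariates are widely used in medicine and computer vision. In such applications the fitted coefficient image is often as important as the predictions, because it is read as a map of the regions that matter. Many penalties have been designed for it. [1] analyzed the sum of an $L_1$ penalty and a quadratic smoothness penalty. [2] applied such penalties to brain images. [3] studied total variation regularization. An and Zhang [4] combined the $L_1$ and Sobolev penalties in logistic regression, and proved an $L_1$ error bound for theoretically prescribed tuning parameters.

In practice, the tuning parameters are often chosen to minimize the misclassification rate on held-out data. This is the rule used in [4], and it produced a curious result. For one image in their Table 2, doubling the training sample lowers the prediction error from 0.049 to 0.038, but raises the squared estimation error from 583 to 1096. The authors suggest that the tuning rule may be responsible. In a similar spirit, [5] found empirically that tuning for accuracy can give poorly reproducible brain maps. We ask whether this is a small-sample accident or a failure of consistency.

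The existing theory does not settle the question. [6] proved an oracle inequality for selection among a set $\Lambda$ of classifiers with $m$ validation points; see also [7]. In our model its remainder is $m^{-2/3}\log|\Lambda|$, and [6] raised the issue of whether such a term is really negligible. [8] gave worst-case lower bounds for selectors, using distributions and candidates built for that purpose. The closest work is [9], which showed that leave-one-out error rates fail to estimate the optimal bandwidths of a kernel classifier. Cube-root rates for minimizers of misclassification counts are classical [10], and [11] showed that prediction and slope estimation can call for different smoothing in functional regression. None of these results determines what happens to a coefficient image tuned by misclassification error.

In this paper, we first find the order of the risk of the $L_1$–Sobolev estimator as a function of both tuning parameters, with no logarithmic gap. We then show that the term $m^{-2/3}$, without the factor $\log|\Lambda|$, is the exact order of the selected excess error whenever it dominates the best error on the grid. This holds for each fixed image in our class, and it covers cross validation with refitting. Finally, we derive the sharp condition for consistency of the selected image.

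The next section gives the model and the theorems. Two examples and a conclusion follow, and all proofs are in the Appendix.

## Methodology

### Model setup

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, where $X_i$ is a $p\times p$ image and $Y_i\in\{-1,+1\}$. The side $p$ is a power of two with $p^2\ge n$. We identify an image with a step function on $[0,1]^2$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. Compared with [4], this only rescales the coefficients and tuning parameters. The model is

$$P(Y=+1\mid X)=\sigma(\langle X,\beta^*\rangle),\qquad \sigma(z)=1/(1+e^{-z}).\tag{1}$$

Let $\Sigma$ be the covariance operator of $X$, and write $\langle h,h'\rangle_\Sigma=\langle h,\Sigma h'\rangle$. The excess misclassification error of $\beta$ is

$$\mathcal E(\beta)=P(Y\langle X,\beta\rangle\le0)-P(Y\langle X,\beta^*\rangle\le0).$$

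### Estimation

Let $S(\beta)$ be the sum of squared differences between adjacent pixels, that is, the squared Sobolev norm. For $\lambda=(\lambda_1,\lambda_2)$, the estimator $\hat\beta_\lambda$ of [4] is a minimizer of

$$Q_\lambda(\beta)=\mathbb P_nl(\beta)+\lambda_1S(\beta)+\lambda_2\|\beta\|_1,\qquad \mathbb P_nl(\beta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-Y_i\langle X_i,\beta\rangle}\big).\tag{2}$$

Here and below, ties may be broken in any measurable way.

### Theoretical properties

We work under three assumptions.

**Assumption 1.** $X=\sum_{l\le p^2}l^{-a/2}\eta_l\varphi_l$ for a fixed $a>1$. The $\eta_l$ are independent standard normal variables, and $(\varphi_l)$ is the orthonormal bivariate Haar basis, ordered from coarse to fine.

**Assumption 2.** $\beta^*$ consists of the pixel averages of a fixed function $f=g1_A$. Here $A$ is a nonempty Lipschitz domain with closure in $(0,1)^2$, and $g$ is Lipschitz with $\inf g>0$.

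**Assumption 3.** The function $\sum_{l\ge1}l^{-a}\langle f,\varphi_l\rangle\varphi_l$ is not almost everywhere constant on $A$.

Assumption 1 with $a=2$ is the design of Example 2 in [4], which comes from [3]. Assumption 2 describes a shape with an edge on a zero background. Assumption 3 prevents the $L_1$ penalty from merely rescaling $\beta^*$, which no misclassification rate could detect. For a given $A$ it excludes at most one profile, up to a scalar. Otherwise some nonzero function supported in $A$ would have zero variance against the covariates.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $p$ or $\lambda$. Put $d_0=n^{1/(a+1)}$, and define the effective dimension

$$d(\lambda)=\min(d_1,d_2),\qquad d_1=\lambda_1^{-1/(a+1)},\qquad d_2=\max\{d_0,(n\lambda_2^2)^{-1/(a-1)}\}.\tag{3}$$

A negative power of zero is read as infinity. Define also

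$$\rho(\lambda)^2=\frac{d(\lambda)}n+b(\lambda)+\lambda_2^2,\qquad b(\lambda)=\lambda_1^{(2a+1)/(2a+2)}=d_1^{-a-1/2}.\tag{4}$$

The three terms are the variance, the squared bias from blurring the edge, and the squared bias from shrinkage. Let

$$d_*=n^{2/(2a+3)},\qquad \rho_*^2=d_*/n=d_*^{-a-1/2},\qquad \bar d(\lambda)=\max\{d(\lambda),d_*\}.$$

If $d<d_*$, then $d=d_1$ and $b>\rho_*^2$. Hence we always have $\rho\ge\rho_*$ and $\bar d\le n\rho^2$.

As in [4], we use a geometric grid with ratio 0.96. Let $\mathcal G=\{0\}\cup\{0.96^v:v=0,1,\dots,\lfloor\log^2n\rfloor\}$. Fix an arbitrarily small $\eta\in(0,1/10)$, and set

$$\Lambda=\{\lambda\in\mathcal G^2:\rho(\lambda)\le n^{-\eta}\}.$$

Thus only grossly mistuned pairs are discarded. Some $(\lambda_1,0)\in\Lambda$ has $\rho\asymp\rho_*$.

**Theorem 1.** *Under Assumptions 1–3 there is $c_0\in(0,1)$ such that, with probability tending to one, the following hold for all $\lambda\in\Lambda$.*

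*(a) $\mathcal E(\hat\beta_\lambda)\asymp\|\hat\beta_\lambda-\beta^*\|_\Sigma^2\asymp\rho^2$.*

*(b) $\|\hat\beta_\lambda-\beta^*\|_1\lesssim\bar d^{\,a/2}\rho$. If $d=d_1$, the same bound holds in $L_2$.*

*(c) If $b+\lambda_2^2\le c_0d/n$, then $\|\hat\beta_\lambda-\beta^*\|_1\gtrsim d^{(a+1)/2}n^{-1/2}$.*

We call $\lambda$ *variance dominated* when the condition in (c) holds. This condition implies $d\ge d_*$.

### The selection of tuning parameters

We consider the two procedures of [4]. The validation set method chooses $\hat\lambda\in\Lambda$ to minimize the misclassification rate on an independent sample of size $m\ge n^{6\eta}$. The $M$-fold cross validation method minimizes the average held-out misclassification rate and then refits on all the data. For this method $M\ge2$ is fixed, the folds have equal size, and we set $m=n$. In both cases write $\hat\beta=\hat\beta_{\hat\lambda}$, and put

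$$\delta_n=\max(m^{-1/3},\rho_*),\qquad R_n=n^{a/2}\delta_n^{a+1}.\tag{5}$$

**Theorem 2.** *Under Assumptions 1–3, both procedures have the following properties.*

*(a) $\mathcal E(\hat\beta)=O_P(\delta_n^2)$ and $\|\hat\beta-\beta^*\|_1=O_P(R_n)$. If $R_n\to0$, then also $\|\hat\beta-\beta^*\|_2=O_P(R_n)$.*

*Suppose in addition that $m^{-1/3}/\rho_*\to\infty$.*

*(b) $m^{2/3}\mathcal E(\hat\beta)$ is bounded away from zero and infinity in probability.*

*(c) For every $T>0$, $\ \liminf_nP(\|\hat\beta-\beta^*\|_1\ge TR_n)>0$.*

*(d) There is $c>0$ such that $\liminf_nP(\|\hat\beta-\beta^*\|_2\le\epsilon R_n)\ge c$ for every $\epsilon>0$.*

We have $n^{a/2}\rho_*^{a+1}=n^{-1/(4a+6)}\to0$. So the additional hypothesis holds along any subsequence on which $R_n$ stays away from zero. Since $\|\cdot\|_1\le\|\cdot\|_2$, parts (a) and (c) answer our question.

**Corollary 1.** *In either $L_1$ or $L_2$, the cross-validated estimator is consistent if and only if $a<2$. The validation set estimator is consistent if and only if $m/n^{3a/(2a+2)}\to\infty$.*

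The exponents have a simple explanation. A classifier at distance $\rho$ from the Bayes rule disagrees with it on about $m\rho$ validation points, whose labels are nearly fair coins. The resulting noise $\sqrt{\rho/m}$ hides the excess error $\rho^2$ once $\rho\lesssim m^{-1/3}$. Fits of dimension $d\asymp nm^{-2/3}$ therefore remain competitive, although their squared estimation error is $d^{a+1}/n$.

Part (d) shows that the probability in (c) does not tend to one. The rule returns either a very noisy image or a much more accurate one, each with a probability that does not vanish. The next theorem shows that the fault lies in the criterion.

**Theorem 3.** *Under Assumptions 1–3, replace the misclassification rate in either procedure by the logistic loss (deviance). Suppose $m\rho_*^2\ge n^c$ for some $c>0$, which is automatic for cross validation. Then, with probability tending to one,*

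$$\mathcal E(\hat\beta)\asymp n^{-(2a+1)/(2a+3)},\qquad\|\hat\beta-\beta^*\|_2^2\lesssim n^{-1/(2a+3)}.$$

Theorems 2 and 3 hold, with the same proofs, on every subset of $\Lambda$ that contains its points with $\lambda_2=0$. In particular, removing the pure Lasso fits from the grid does not restore consistency.

## Examples

**Example 1.** Table 1 lists the orders given by Theorems 2 and 3 for cross validation. As $a$ grows, tuning by deviance classifies better and better, while tuning by misclassification stays at $n^{-2/3}$.

**Table 1. Theoretical orders for $M$-fold cross validation.**

| $a$ | Misclassification tuning: $\mathcal E$ | Deviance tuning: $\mathcal E$ | Misclassification tuning: $R_n^2$ | Deviance tuning: squared $L_2$ bound |
|---|---|---|---|---|
| 7/4 | $n^{-2/3}$ | $n^{-9/13}$ | $n^{-1/12}$ | $n^{-2/13}$ |
| 2 | $n^{-2/3}$ | $n^{-5/7}$ | $1$ | $n^{-1/7}$ |
| 3 | $n^{-2/3}$ | $n^{-7/9}$ | $n^{1/3}$ | $n^{-1/9}$ |

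**Example 2.** Take $a=2$ and a validation set of size $m\le n$, as in [4]. Then $R_n=n/m$, and Theorem 2(c) gives

$$E\|\hat\beta-\beta^*\|_2^2\gtrsim(n/m)^2.$$

So the mean squared error diverges whenever the training set grows faster than the validation set. In [4], $n$ was doubled while $m$ stayed at 500. Our result supports the explanation offered there. Being asymptotic, it does not predict the entries of their table.

## Conclusion

We have determined when tuning by misclassification error recovers the coefficient image in $L_1$–Sobolev logistic regression. For cross validation the boundary is the spectral decay $l^{-2}$, and consistency already fails on the boundary. Scoring the same fits by deviance restores consistency, and for $a>3/2$ it also improves the rate of classification. Our proofs use Gaussian covariates with a Haar eigenbasis, a fixed number of folds, and a grid without grossly mistuned pairs. Other designs and leave-one-out cross validation remain open.

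## Appendix A: Proof of Theorem 1

The positive constants $c,C$ may change from line to line, and all $o(\cdot)$ terms are uniform in $\lambda$. We use Gaussian concentration, Bernstein's inequality, symmetrization and the contraction principle in their standard forms [12]. We also use the Sudakov–Fernique inequality [13]: of two Gaussian processes with the same mean function, one whose increments all have smaller variance has the smaller expected supremum. Bounding a risk from below through the value of the objective is in the spirit of [14].

### Approximation facts

For $1\le D\le p^2$ with $4^j\le D<4^{j+1}$, let $P_D$ average over the dyadic squares of area $4^{-j}$. It is the projection onto the first $4^j$ Haar functions, so

$$\|P_Dh\|_2\le D^{a/2}\|h\|_\Sigma,\quad\|(I-P_D)h\|_\Sigma\lesssim D^{-a/2}\|h\|_2,\quad\sum_j4^{-ja}\|P_{4^j}h\|_2^2\lesssim\|h\|_\Sigma^2.\tag{6}$$

Also $|\int h|\le\|h\|_\Sigma$. The discrete Poincaré inequality and Assumption 2 give

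$$\|(I-P_D)\beta\|_2^2\lesssim S(\beta)/D,\qquad\|(I-P_D)\beta^*\|_1+\|(I-P_D)\beta^*\|_2^2\lesssim D^{-1/2}.\tag{7}$$

A Lipschitz function $u$ is always replaced by its pixel averages, and Jensen's inequality then gives $S(u)\le\int|\nabla u|^2$. Likewise $S_D(\beta)\le S(\beta)$, where $S_D(\beta)$ is the sum of squared differences between the values of $P_D\beta$ on adjacent squares.

Fix a nonnegative Lipschitz bump on the unit square that has mean one and vanishes on the boundary. Define $U_D\beta$ by multiplying $P_D\beta$ on each square by a rescaled copy of this bump. Then

$$P_DU_D=P_D,\quad\|U_D\beta\|_1\le\|\beta\|_1,\quad\|U_D\beta\|_2\lesssim\|P_D\beta\|_2,\quad S(U_D\beta)\lesssim D\|P_D\beta\|_2^2.\tag{8}$$

Let $\chi=g\min\{1,2^j\operatorname{dist}(\cdot,A^c)\}$ and $\beta^D=\chi+U_D(f-\chi)$. The function $f-\chi$ is nonnegative, bounded, and supported on a set of area $O(D^{-1/2})$. Moreover $P_D\beta^D=P_D\beta^*$. By (6) and (8),

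$$\beta^D\ge0,\quad\int\beta^D=\int\beta^*,\quad\|\beta^D-\beta^*\|_\Sigma^2\lesssim D^{-a-1/2},\quad S(\beta^D)\lesssim D^{1/2}.\tag{9}$$

Fix a dyadic square $A_0$ with closure in $A$. For large $D$ we have $\beta^D\ge\inf g$ on $A_0$.

The $f$-weighted mean of the function in Assumption 3 is smaller than its essential supremum. Hence there is a fixed Lipschitz function $\psi\ge0$ such that, for large $n$,

$$\int\psi=\int\beta^*,\qquad\langle\beta^*,\psi-\beta^*\rangle_\Sigma\ge c.\tag{10}$$

Both penalties will be handled through the norms

$$\|h\|_{(D)}=\|h\|_\Sigma+D^{-a/2}\|(I-P_D)h\|_1.$$

Since $P_D$ is a contraction in $L_1$, for $L\ge1$ we have

$$\|h\|_{(LD)}\le\|h\|_\Sigma+2L^{-a/2}\|h\|_{(D)}\le3\|h\|_{(D)}.\tag{11}$$

### The empirical loss

Let $Z=\langle X,\beta^*\rangle$, $e_i=I(Y_i=1)-\sigma(Z_i)$ and $\xi=n^{-1}\sum_ie_iX_i$. Define $r(h)$ by

$$\mathbb P_nl(\beta^*+h)-\mathbb P_nl(\beta^*)=\tfrac12\|h\|_H^2-\langle\xi,h\rangle+r(h),\qquad\|h\|_H^2=E[\sigma'(Z)\langle X,h\rangle^2].$$

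Write $h=t\beta^*+\theta$ with $\langle\theta,\beta^*\rangle_\Sigma=0$. Then $\langle X,\theta\rangle$ is independent of $Z$, so

$$\|h\|_H^2=\kappa_1t^2\|\beta^*\|_\Sigma^2+\kappa_0\|\theta\|_\Sigma^2,\qquad\kappa_0\asymp\kappa_1\asymp1.\tag{12}$$

**Lemma 1.** *With probability tending to one, the following hold for all $h$ and all $\sqrt{d_*}\le D\le LD\le n^{1-\eta}$.*

*(i) $|\langle\xi,h\rangle|\lesssim\sqrt{D/n}\,\|h\|_{(D)}$.*

*(ii) $|\langle\xi,(I-P_{LD})h\rangle|\lesssim(L^{-c}+n^{-c})\sqrt{D/n}\,\|h\|_{(D)}$.*

*(iii) $|r(h)|\le n^{-c}\delta^2$ if $\|h\|_{(D)}\le\delta$ and $1/n\le\delta\le n^{-\eta/2}$.*

*(iv) There is $q_D$ supported in $A_0$ with $P_Dq_D=0$, $\|q_D\|_\infty\le1$, $S(q_D)\lesssim D$ and $\langle\xi,q_D\rangle\gtrsim D^{(1-a)/2}n^{-1/2}$.*

*(v) $|\langle\xi,u\rangle|\le\|u\|_\Sigma n^{-1/2}\log n$ for $u=\beta^*$, for $u=\psi$, and for $u=\beta^{D'}-\beta^*$ with $1\le D'\le n$.*

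**Proof.** The part of $X_i$ uncorrelated with $Z_i$ is independent of $(Z_i,Y_i)$, and $E(e_i\mid X_i)=0$. On an enlarged probability space we can therefore write

$$\xi=sn^{-1/2}X'+\omega\Sigma\beta^*,\qquad s^2=n^{-1}\sum_ie_i^2,\quad\omega=O_P(n^{-1/2}),\tag{13}$$

where $X'$ has the law of $X$. With probability tending to one, $s\asymp1$. Part (v) concerns $O(\log n)$ deterministic images, and follows from (13) and Chebyshev's inequality.

Let $D=4^j$ and $\|h\|_{(D)}\le1$. For $i\ge0$, consider the vector of coefficients $l^{-a/2}\langle h,\varphi_l\rangle$ with $4^{j+i}<l\le4^{j+i+1}$. Its Euclidean norm is at most 1. These Haar functions have height $2^{j+i}$ and overlap at most three at a time, so its $\ell_1$ norm is at most $3\sqrt D\,2^{-i(a-1)}$. Split each Gaussian coefficient of $X'$ at the level $3\sqrt{i+1}$. The expected supremum of the contribution of this block to $\langle X',h\rangle$ is then at most

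$$C\sqrt D\,\big(\sqrt{i+1}\,2^{-i(a-1)}+2^ie^{-9i/4}\big)\lesssim2^{-ci}\sqrt D.$$

The first $D$ coefficients contribute at most $\sqrt D$. Summing over blocks gives

$$E\sup_{\|h\|_{(D)}\le1}\langle X',h\rangle\lesssim\sqrt D,\qquad E\sup_{\|h\|_{(D)}\le1}\langle X',(I-P_{LD})h\rangle\lesssim L^{-c}\sqrt D.\tag{14}$$

By Gaussian concentration, with probability tending to one none of these $O(\log^2n)$ suprema exceeds its mean by $\log n$. Since $D\ge n^c$, (i) and (ii) follow.

For (iii), write $r(h)=n^{-1}\sum_ir_i(\langle X_i,h\rangle)$, where $r_i(0)=r_i'(0)=0$ and $0\le r_i''\le1/4$, after adding back the term $\frac12\|h\|_H^2$. More precisely,

$$r(h)+\tfrac12\|h\|_H^2=n^{-1}\sum_ir_i(\langle X_i,h\rangle),$$

and by Taylor's theorem the right side has mean $\frac12\|h\|_H^2+O(\delta^3)$. Put $\tau=\delta\log n$. Let $r_i^\tau$ equal $r_i$ on $[-\tau,\tau]$ and continue it linearly outside. It is $\tau/4$-Lipschitz. By symmetrization, contraction and (14), the centered average of the $r_i^\tau(\langle X_i,h\rangle)$ has expected supremum $O(\tau\delta\sqrt{D/n})$ in absolute value over $\|h\|_{(D)}\le\delta$.

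Next, $0\le(r_i-r_i^\tau)(x)\le(|x|-\tau)_+^2/8$, and the expectation of this difference is negligible. For its empirical average, note that

$$\Big\{\sum_i(|\langle X_i,h\rangle|-\tau)_+^2\Big\}^{1/2}=\sup_{\sum v_i^2\le1}\sum_i\big(v_i\langle X_i,h\rangle-\tau|v_i|\big).$$

Compare this process in $(v,h)$ with $\sqrt2\langle X',h\rangle+\sum_i(\sqrt2\delta z_iv_i-\tau|v_i|)$, where the $z_i$ are independent standard normal variables. The Sudakov–Fernique inequality and (14) bound its expected supremum by $C\delta\sqrt D$. Since $D\le n^{1-\eta}$, Markov's inequality and a union bound over dyadic $D$ and $\delta$ prove (iii).

For (iv), place a rescaled copy $w_B$ of $\sin(2\pi x)\sin(\pi y)$ on each dyadic square $B\subset A_0$ of area $4^{-j}$. These functions have disjoint Haar expansions. So the variables $\langle X',w_B\rangle$ are independent centered Gaussians, with variances of order $D^{-a-1}$. There are of order $D$ of them. Take $q_D=\sum_B\operatorname{sign}(\langle X',w_B\rangle)w_B$. Chebyshev's inequality gives $\langle X',q_D\rangle\gtrsim D^{(1-a)/2}$ except with probability $O(1/D)$. The last term of (13) contributes only $O(|\omega|D^{-a/2})$. ∎

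Lemma 1 holds equally for any sample of size between $n/2$ and $n$. We call its conclusion the *good event*. Lemmas 2–4 are deterministic consequences of it, so they also apply to the training samples in cross validation.

By (i) and (11), for every fixed $L\ge1$,

$$|\langle\xi,h\rangle|\lesssim\sqrt{D/n}\,\big\{L^{1/2}\|h\|_\Sigma+L^{(1-a)/2}\|h\|_{(D)}\big\}.\tag{15}$$

Taking $L$ large, we obtain the implication

$$\|h\|_{(D)}\lesssim\delta\ \text{ and }\ |\langle\xi,h\rangle|\gtrsim\delta\sqrt{D/n}\quad\Longrightarrow\quad\|h\|_\Sigma\gtrsim\delta.\tag{16}$$

### Upper and lower bounds

Write $\beta=\beta^*+h$, and let $\beta_-$ be its negative part. Subtracting the constant $\mathbb P_nl(\beta^*)+\lambda_2\|\beta^*\|_1$ from (2) gives the convex function

$$\Phi_\lambda(h)=\tfrac12\|h\|_H^2-\langle\xi,h\rangle+r(h)+\lambda_1S(\beta)+\lambda_2\int h+2\lambda_2\|\beta_-\|_1.$$

Let $h_\lambda=\hat\beta_\lambda-\beta^*$ and $\Gamma_\lambda(h)=\|h\|_\Sigma^2+\lambda_1S(\beta)+\lambda_2\|\beta_-\|_1$.

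**Lemma 2.** *On the good event, minimizers exist and satisfy $\Gamma_\lambda(h_\lambda)+|\Phi_\lambda(h_\lambda)|\lesssim\rho^2$ and $\|h_\lambda\|_{(\bar d)}\lesssim\rho$. If $\|h\|_{(D)}\lesssim\rho$ for some $\bar d\le D\le n^{1-\eta}$, then*

$$\Phi_\lambda(h)-\Phi_\lambda(h_\lambda)\ge c\|h-h_\lambda\|_\Sigma^2-n^{-c}\rho^2.\tag{17}$$

**Proof.** We first show that $\Gamma_\lambda(h)\le T^2\rho^2$, with $T\ge1$, implies $\|h\|_{(\bar d)}\lesssim T^2\rho$. By (11) it suffices to bound $\|h\|_{(d)}$.

If $d=d_1$, then (7) gives $d^{-a/2}\|(I-P_d)h\|_1\lesssim\sqrt{\lambda_1S(\beta)}+\sqrt{\lambda_1}$, and $\lambda_1\le b\le\rho^2$.

If $d=d_2<d_1$, then (3) gives $b\le d^{-a}\le d/n\le\lambda_2^2d^a$. Hence $d^{-a/2}\le\rho\lesssim\lambda_2d^{a/2}$. The claim now follows from

$$\|h\|_1\le2\|\beta^*\|_1+\int h+2\|\beta_-\|_1\lesssim1+T\rho+T^2\rho^2/\lambda_2.$$

Put $h^0=\beta^{\min(d_1,n)}-\beta^*$. By (9) and Lemma 1(iii) and (v), both $\Gamma_\lambda(h^0)$ and $\Phi_\lambda(h^0)$ are at most $Cb+o(\rho^2)$. On the surface $\Gamma_\lambda=T^2\rho^2$, (15) gives

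$$\Phi_\lambda(h)\ge\big\{cT^2-CL^{1/2}T-CL^{(1-a)/2}T^2-T-o(1)\big\}\rho^2.$$

Choose $L$ large and then $T$ large. Then $h^0$ lies inside the surface, and the bound exceeds $\Phi_\lambda(h^0)+\rho^2$. By convexity, minimizers exist and all lie inside the surface. The stated bounds follow.

Finally, all terms of $\Phi_\lambda$ other than $r$ are convex. With Lemma 1(iii), this gives

$$\Phi_\lambda(h)+\Phi_\lambda(h_\lambda)-2\Phi_\lambda\big(\tfrac{h+h_\lambda}2\big)\ge\tfrac14\|h-h_\lambda\|_H^2-n^{-c}\rho^2.$$

The value at the midpoint is at least $\Phi_\lambda(h_\lambda)$, which proves (17). ∎

Decompose $h_\lambda=t_\lambda\beta^*+\theta_\lambda$ as in (12). By Lemma 2, $|t_\lambda|+\|\theta_\lambda\|_{(\bar d)}\lesssim\rho$. The next lemma shows that each term of (4) leaves a trace in $\theta_\lambda$.

**Lemma 3.** *For sufficiently small $c_0$, the following hold on the good event.*

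*(i) If $\lambda$ is variance dominated, then $\langle\xi,h_\lambda\rangle\gtrsim d/n$ and $\langle\xi,\theta_\lambda\rangle\gtrsim d/n$.*

*(ii) $\langle\theta_\lambda,\psi\rangle_\Sigma\ge c\lambda_2-o(\rho)$. If $\lambda_2=0$, then $\langle\theta_\lambda,\psi\rangle_\Sigma=o(\rho)$.*

*(iii) If $b\gtrsim\rho^2$, then $\|\theta_\lambda\|_\Sigma\gtrsim\rho$.*

**Proof.** (i) Put $D=d/L$ and $\tau=\epsilon D^{(a+1)/2}n^{-1/2}$, and consider $h=h^0+\tau q_D$. Then $\int h=0$. By Lemma 1(iv), (6) and $\lambda_1\le D^{-a-1}$,

$$\langle\xi,\tau q_D\rangle\ge c\epsilon D/n,\qquad\|\tau q_D\|_\Sigma^2+\lambda_1S(\tau q_D)\le C\epsilon^2D/n.$$

If $D\le d_0$, then $\tau\le\epsilon$, so $\beta^*+h\ge0$ for small $\epsilon$. If $D>d_0$, then $\lambda_2\le d^{(1-a)/2}n^{-1/2}$, so the negative part costs at most $2\lambda_2\tau\le2\epsilon L^{(1-a)/2}D/n$. Fixing $\epsilon$ small and $L$ large, we get

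$$\Phi_\lambda(h_\lambda)\le\Phi_\lambda(h)\le Cb-cd/n+o(\rho^2).$$

On the other hand, $\Phi_\lambda(h_\lambda)\ge-\langle\xi,h_\lambda\rangle-C\lambda_2^2-o(\rho^2)$. This proves the first bound when $c_0$ is small. The second follows because $t_\lambda\langle\xi,\beta^*\rangle=o(\rho^2)$.

(ii) Let $s=\rho/\log n$, and move from $\hat\beta_\lambda$ to $\hat\beta_\lambda+su$, with $u=-\hat\beta_\lambda$ or $u=\psi-\hat\beta_\lambda$. In both cases $\|u\|_{(\bar d)}\lesssim1$ and $\langle\xi,u\rangle=o(\rho)$. So the empirical loss changes by $s\langle h_\lambda,u\rangle_H+o(s\rho)$.

In the first direction, the penalty decreases by at least $s\lambda_2\int\hat\beta_\lambda$. Optimality and (12) give $t_\lambda\le-c\lambda_2+o(\rho)$. In the second direction, convexity bounds the increase of the penalty by

$$s\{\lambda_1S(\psi)+\lambda_2(\|\psi\|_1-\|\hat\beta_\lambda\|_1)\}\le Cs\rho^2.$$

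Optimality now gives

$$\kappa_0\langle\theta_\lambda,\psi\rangle_\Sigma+\kappa_1t_\lambda\langle\beta^*,\psi-\beta^*\rangle_\Sigma\ge-o(\rho).$$

With (10), this proves the first claim. If $\lambda_2=0$, the penalty changes by $O(|s|\rho^2)$ for either sign of $s$. Hence $t_\lambda=o(\rho)$, and the left side of the last display is $o(\rho)$. This proves the second claim.

(iii) Along the Lipschitz boundary of $A$ there are at least $c\sqrt D$ disjoint paths of boundedly many dyadic squares, each joining a square inside $A$ to a square outside it. Hence $S_D(\beta^*)\gtrsim\sqrt D$ for large $D$. By (6), $S_D(\theta)\lesssim D^{a+1}\|\theta\|_\Sigma^2$. By Lemma 2, $S(\hat\beta_\lambda)\lesssim b/\lambda_1=\sqrt{d_1}$. Therefore

$$Cd_1^{1/4}\ge S_D(\hat\beta_\lambda)^{1/2}\ge cD^{1/4}-CD^{(a+1)/2}\|\theta_\lambda\|_\Sigma.$$

Take $D=Ld_1$ with $L$ large, which is allowed since here $d_1\lesssim d_*$. Then $\|\theta_\lambda\|_\Sigma^2\gtrsim d_1^{-a-1/2}=b$. ∎

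**Proof of Theorem 1.** Every $\lambda$ is variance dominated, or has $\lambda_2\gtrsim\rho$, or has $b\gtrsim\rho^2$. Lemmas 2 and 3, with (16) in the first case, give $\|\theta_\lambda\|_\Sigma\asymp\|h_\lambda\|_\Sigma\asymp\rho$.

Let $W(\beta)=\{X:Z\langle X,\beta\rangle<0\}$ be the region where $\beta$ disagrees with the Bayes rule. We have $\langle X,\beta\rangle=(1+t)Z+\langle X,\theta\rangle$, a sum of independent Gaussians. For $\beta,\beta'$ near $\beta^*$ it follows that

$$P(W(\beta))\asymp\|\theta\|_\Sigma,\quad\mathcal E(\beta)=E[\tanh(|Z|/2)1_{W(\beta)}]\asymp\|\theta\|_\Sigma^2,\quad P(W(\beta)\triangle W(\beta'))\lesssim\|\beta-\beta'\|_\Sigma.\tag{18}$$

This proves (a).

By (6), $\|h_\lambda\|_1\le\bar d^{\,a/2}\|h_\lambda\|_{(\bar d)}$. If $d=d_1$, then $S(\hat\beta_\lambda)\lesssim\rho^2\bar d^{\,a+1}$, so (6) and (7) give $\|h_\lambda\|_2\lesssim\bar d^{\,a/2}\rho+\bar d^{\,-1/4}$. The last term is at most $d_*^{-1/4}=d_*^{a/2}\rho_*$. This proves (b).

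For (c), Lemma 3(i) and Lemma 1(i) with $D=d/L$ give

$$d/n\lesssim\sqrt{d/(Ln)}\,\big\{\sqrt{d/n}+(d/L)^{-a/2}\|h_\lambda\|_1\big\}.$$

Taking $L$ large completes the proof. ∎

## Appendix B: Proofs of Theorems 2 and 3

### Fluctuations of the criterion

A union bound over $\Lambda$ would lose a diverging factor, and could not decide the case $a=2$. We avoid it by showing that the fits at each level of risk have bounded entropy.

**Lemma 4.** *Let $\Lambda_\delta=\{\lambda\in\Lambda:\delta/2<\rho(\lambda)\le\delta\}$. On the good event, for all $\delta$ and all $\epsilon\in(0,1]$, the set $\{h_\lambda:\lambda\in\Lambda_\delta\}$ is covered by $C\epsilon^{-16}$ balls of $\Sigma$-radius $\epsilon\delta$.*

**Proof.** Since $|\Lambda|\lesssim\log^4n$, we may assume $\epsilon>(\log n)^{-1/4}$. Choose $C_1$ with $\int h_\lambda\ge-C_1\delta$ on $\Lambda_\delta$, and put $F(\lambda)=\Phi_\lambda(h_\lambda)+C_1\delta\lambda_2$. Then $|F|\lesssim\delta^2$. If $\lambda\le\lambda'$ coordinatewise in $\Lambda_\delta$, then (17) with $D=n\delta^2$ gives

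$$F(\lambda')\ge\Phi_\lambda(h_{\lambda'})+C_1\delta\lambda_2\ge F(\lambda)+c\|h_\lambda-h_{\lambda'}\|_\Sigma^2-n^{-c}\delta^2.$$

Divide the range of $F$ into intervals of length $c\epsilon^2\delta^2/2$. This shows that each horizontal or vertical line of $\Lambda_\delta$ needs only $O(\epsilon^{-2})$ balls.

On $\Lambda_\delta$, one of the three terms of (4) lies between $\delta^2/12$ and $\delta^2$. This confines $\lambda$ to $O(1)$ lines, except when

$$d=d_2=d_0,\qquad\lambda_1<1/n,\qquad\delta^2\asymp d_0/n=d_0^{-a}.$$

In that case put $k=\lceil C_2\epsilon^{-2}\rceil\lesssim\sqrt{\log n}$, with $C_2$ large. The points with $n\lambda_1>4^{-2k(a+1)}$ lie on $O(k)$ lines. For each remaining point we show that $h_\lambda$ is within $\epsilon\delta/2$ of $h=h_{\lambda^0}$, where $\lambda^0=(0,\lambda_2)$. This suffices, because the points $\lambda^0$ belong to $\Lambda$, lie on one line, and have $\rho\asymp\delta$.

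Let $\beta=\beta^*+h$. By the last bound in (6), some $D=4^id_0$ with $k\le i\le2k$ satisfies

$$D^{-a}(1+\|P_D\beta\|_2^2)\lesssim\delta^2/k.$$

Put $\beta'=U_D\beta$ and $h'=\beta'-\beta^*$. By (6) and (8),

$$P_Dh'=P_Dh,\qquad\|h'\|_\Sigma^2\le\|h\|_\Sigma^2+C\delta^2/k,\qquad\lambda_1S(\beta')\lesssim\lambda_1D^{a+1}\delta^2/k\le\delta^2/k.$$

Also $\langle h'-h,\beta^*\rangle_\Sigma=\langle h'-h,(I-P_D)\beta^*\rangle_\Sigma=O(\delta^2)$. So (12) gives $\|h'\|_H^2\le\|h\|_H^2+C\delta^2/k$.

By Theorem 1(b), $\|\beta'\|_1\le\|\beta\|_1\lesssim1$, and hence $\|h'\|_{(d_0)}\lesssim\delta$. Lemma 1(ii) and (iii) then bound $|\langle\xi,h'-h\rangle|+|r(h)|+|r(h')|$ by $C\delta^2/k$. Altogether,

$$\Phi_{\lambda^0}(h_\lambda)\le\Phi_\lambda(h_\lambda)\le\Phi_\lambda(h')\le\Phi_{\lambda^0}(h)+C\delta^2/k.$$

Now (17) gives $\|h_\lambda-h\|_\Sigma^2\lesssim\delta^2/k$, as required. ∎

The misclassification loss of $\beta$ minus that of $\beta^*$ is almost surely $\gamma_\beta(X,Y)=Y\operatorname{sign}(Z)1_{W(\beta)}$.

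**Lemma 5.** *Fix a training sample in the good event. Take an i.i.d. sample of size $m'\asymp m$, in which $X$ follows Assumption 1 and $Y\in\{-1,+1\}$ has any conditional law. Let $G(\lambda)$ be the centered sample mean of $\gamma_{\hat\beta_\lambda}$. Then, uniformly in the training sample and the conditional law,*

$$E\max_{\rho(\lambda)\le\delta}|G(\lambda)|\lesssim\sqrt{\delta/m}+\frac{\log^2n}m,\tag{19}$$

*and $\max_\lambda\{|G(\lambda)|-c\rho(\lambda)^2\}_+=O_P(m^{-2/3})$ for every fixed $c>0$.*

**Proof.** On $\Lambda_\delta$, chain through the nets of Lemma 4 with radii $2^{-i}\delta$, $0\le i\le\lceil\log\log n\rceil$, and then link the last net to the fits themselves. At stage $i$, including the final one, there are at most $e^{C(i+1)}$ links. Each link is bounded by 2 and, by (18), has variance $O(2^{-i}\delta)$. Bernstein's inequality bounds the expected maximum at that stage by

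$$C\sqrt{(i+1)2^{-i}\delta/m}+C(i+1)/m.$$

Summing over $i$ and over the $O(\log n)$ dyadic shells gives (19).

For $\delta\ge m^{-1/3}$, Markov's inequality shows that $|G|$ exceeds $c\rho^2$ somewhere on $\Lambda_\delta$ with probability $O((m\delta^3)^{-1/2})$. Sum this over dyadic $\delta\ge Tm^{-1/3}$ with $T$ large, and use (19) for the remaining $\lambda$. ∎

From now on we treat the validation set method as having a single fold, with $M=1$. Let $\hat\beta^{(v)}_\lambda$ be the fit evaluated on fold $v$. Let $\Delta(\lambda)$ be the validated misclassification rate minus the rate of $\beta^*$ on the same points. Then $\hat\lambda$ minimizes

$$\Delta(\lambda)=\frac1M\sum_{v=1}^M\big\{\mathcal E(\hat\beta_\lambda^{(v)})+G_v(\lambda)\big\}.$$

**Proof of Theorem 2(a).** Apply Theorem 1 and Lemma 5 to each fold. Uniformly in $\lambda$,

$$c\rho^2-O_P(m^{-2/3})\le\Delta(\lambda)\le C\rho^2+O_P(m^{-2/3}).$$

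Comparison with a point where $\rho\asymp\rho_*$ gives

$$\rho(\hat\lambda)=O_P(\delta_n).\tag{20}$$

The first two claims follow from Theorem 1 and $\bar d\le n\rho^2$. If $R_n\to0$, then $n\delta_n^2=o(d_0)$. So $d(\hat\lambda)=d_1$ with probability tending to one, and the $L_2$ bound applies. ∎

### Decoupling the folds

For the lower bounds we must handle the dependence between folds. The key is that only points near the decision boundary affect $\Delta$, while these points hardly affect the fits.

**Lemma 6.** *One can construct, jointly with the data, a random element $\mathcal O$ and samples $\mathcal V_1,\dots,\mathcal V_M$ of the same sizes as the folds, with the following properties.*

*(i) The $\mathcal V_v$ are i.i.d. samples from the model, independent of each other and of $\mathcal O$. The training sample for fold $v$ is a function of $\mathcal O$ and $(\mathcal V_w)_{w\ne v}$.*

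*(ii) With probability tending to one, $\gamma_{\hat\beta_\lambda^{(v)}}$ has the same average over $\mathcal V_v$ as over fold $v$, for all $v$ and all $\lambda$ with $\rho\le m^{-1/3}\log n$.*

*(iii) For $\lambda=(\lambda_1,0)\in\Lambda$ there are images $\tilde\beta_\lambda^{(v)}$, depending only on $\mathcal O$, such that $\|\tilde\beta_\lambda^{(v)}-\hat\beta_\lambda^{(v)}\|_\Sigma=o(\rho)$ uniformly, with probability tending to one.*

**Proof.** For the validation set method, let $\mathcal O$ be the training sample, $\mathcal V_1$ the validation sample, and $\tilde\beta=\hat\beta$.

For cross validation, draw independent samples $\mathcal V_v$ from the model. Independently, let $\mathcal O$ consist of $M$ independent i.i.d. sequences, each of length $n/M$, from the model conditioned on $|Z|>n^{-1/4}$. Form fold $v$ from $\mathcal V_v$ by replacing, in order, its points with $|Z|>n^{-1/4}$ by the terms of the $v$th sequence. The folds have the correct joint law, and (i) holds.

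A point with $|Z|>n^{-1/4}$ can lie in $W(\beta^*+h)$ only if $|\langle X,h\rangle|>n^{-1/4}$. When $\|h\|_\Sigma\lesssim n^{-1/3}\log n$, this has probability at most $e^{-n^c}$. Both $\mathcal V_v$ and fold $v$ are independent of the corresponding training sample, so a union bound gives (ii).

For (iii), fix $v$ and let $\xi$ be the score of its training sample. Let $\tilde\xi$ be the same average computed from the sequences of $\mathcal O$ with indices $w\ne v$. The two averages differ in $O_P(n^{3/4})$ terms, which are independent and centered given all the values of $Z$. So $\xi-\tilde\xi$ has the form (13), with $s=O_P(n^{-1/8})$. By the proof of Lemma 1(i), with probability tending to one,

$$|\langle\xi-\tilde\xi,h\rangle|\le n^{-c}\sqrt{D/n}\,\|h\|_{(D)}$$

throughout the range of that lemma.

Let $\tilde h$ minimize $\frac12\|h\|_H^2-\langle\tilde\xi,h\rangle+\lambda_1S(\beta^*+h)$. This convex function differs from $\Phi_\lambda$ by $o(\rho^2)$ on the set $\Gamma_\lambda\le T^2\rho^2$ used in Lemma 2. The argument there places $\tilde h$ in that set, so $\Phi_\lambda(\tilde h)\le\Phi_\lambda(h_\lambda)+o(\rho^2)$. By (17), we may take $\tilde\beta_\lambda^{(v)}=\beta^*+\tilde h$. ∎

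In the rest of the proof of Theorem 2 we assume $m^{-1/3}/\rho_*\to\infty$.

**Proof of Theorem 2(b).** Fix an integer $J$ and a small $\tau>0$. Choose $\lambda^1,\dots,\lambda^J\in\Lambda$ with second coordinate zero and $\rho(\lambda^i)\asymp\tau^im^{-1/3}$. In the centered part of $\Delta(\lambda^i)$, replace the folds by the $\mathcal V_v$ and the fits by the $\tilde\beta^{(v)}$. By Lemma 6, (18) and Chebyshev's inequality, this changes it by $o_P(m^{-2/3})$.

Given $\mathcal O$, the $J$ resulting variables are sums of independent centered terms of size $O(1/m)$. By (18), their variances are of order $\tau^im^{-4/3}$ and their pairwise correlations are $O(\sqrt\tau)$. By the Lindeberg central limit theorem, the probability that none lies a standard deviation below zero is asymptotically at most $0.85^J$, once $\tau$ is small enough in terms of $J$. The excess errors are only $O(\tau^{2i}m^{-2/3})$. Hence

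$$\liminf_nP\Big(\min_\lambda\Delta(\lambda)\le-c\tau^{J/2}m^{-2/3}\Big)\ge1-0.85^J.$$

By (19), the probability that $\Delta$ reaches this level on $\{\rho\le\epsilon m^{-1/3}\}$ is at most $C\tau^{-J/2}\sqrt\epsilon+o(1)$. Let $\epsilon\to0$ and then $J\to\infty$. This shows that $m^{1/3}\rho(\hat\lambda)$ is bounded away from zero in probability. Theorem 1(a) and (20) finish the proof. ∎

### Which fits are selected

Let $u_\lambda=\theta_\lambda/\|\theta_\lambda\|_\Sigma$, computed from the training sample for fold 1.

**Lemma 7.** *Let $\lambda^\circ=(\lambda_1^\circ,0)\in\Lambda$ and $\mathcal S\subset\Lambda$ be deterministic, with $\rho(\lambda^\circ)\asymp m^{-1/3}$. Suppose that on the good event $\|u_\lambda-u_{\lambda^\circ}\|_\Sigma\ge c$ for all $\lambda\in\mathcal S$. Then $\liminf_nP(\hat\lambda\notin\mathcal S)>0$.*

**Proof.** Write $W_\lambda=W(\hat\beta_\lambda^{(1)})$ and $\mu(B)=E[\operatorname{Var}(Y\mid X)1_B]$. For $\lambda\in\mathcal S$, the event

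$$\langle X,u_{\lambda^\circ}\rangle<-c',\qquad\langle X,u_\lambda\rangle>0$$

has probability bounded below, for a small constant $c'$. It is independent of $Z$. If also $0<Z<c'\|\theta_{\lambda^\circ}\|_\Sigma/2$, then $X\in W_{\lambda^\circ}\setminus W_\lambda$. Therefore

$$\mu(W_{\lambda^\circ}\setminus W_\lambda)\gtrsim m^{-1/3}.\tag{21}$$

We now tilt the labels of $\mathcal V_1$ slightly in favor of $\lambda^\circ$. Let $\tilde W=W(\tilde\beta_{\lambda^\circ}^{(1)})$. Replace it by the empty set if its probability exceeds $Cm^{-1/3}$, which for large $C$ happens with probability tending to zero. For a constant $K$, put $\nu=Km^{-1/3}$ and define

$$\frac{dP'}{dP}=\prod_{(X,Y)\in\mathcal V_1}\Big\{1-\nu1_{\tilde W}(X)\operatorname{sign}(Z)\big(Y-E[Y\mid X]\big)\Big\}.$$

For large $n$, each factor is positive and has mean one given $X$ and $\mathcal O$. The product has second moment at most $(1+C\nu^2m^{-1/3})^m\le e^{CK^2}$. So every event $B$ satisfies

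$$P'(B)^2\le e^{CK^2}P(B).\tag{22}$$

In particular, events with $P$-probability tending to one also have $P'$-probability tending to one.

Under $P'$, given $\mathcal O$ and the other samples, each $\mathcal V_v$ is still i.i.d. with the same law of $X$. Hence Lemma 5 applies to it, with constants independent of $K$. The mean of $\gamma_\beta$ is unchanged for $v\ne1$, and equals $\mathcal E(\beta)-\nu\mu(W(\beta)\cap\tilde W)$ for $v=1$.

Let $\Delta'$ be the criterion evaluated on the $\mathcal V_v$. Uniformly over $\lambda\in\mathcal S$, we obtain

$$\Delta'(\lambda)-\Delta'(\lambda^\circ)\ge\frac\nu M\big\{\mu(W_{\lambda^\circ}\setminus W_\lambda)-\mu(W_{\lambda^\circ}\triangle\tilde W)\big\}-O_{P'}(m^{-2/3}),$$

where the asymptotic bound on the last term does not depend on $K$. By (18), (21) and Lemma 6(iii), the first term is at least $cKm^{-2/3}$. So for large $K$, the point $\lambda^\circ$ strictly beats all of $\mathcal S$ under $\Delta'$ with $P'$-probability at least $3/4$.

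By (20) and Lemma 6(ii), $\Delta'$ agrees with $\Delta$ at $\hat\lambda$ and at $\lambda^\circ$ with probability tending to one. Hence $P'(\hat\lambda\notin\mathcal S)\ge1/2$ for large $n$, and (22) gives the claim. ∎

**Proof of Theorem 2(c) and (d).** On the good event, $\|u_\lambda-u_{\lambda'}\|_\Sigma\gtrsim1$ in each of two situations.

1. The point $\lambda'$ is variance dominated and $\bar d(\lambda)\le c_1d(\lambda')$, for a small constant $c_1$. Indeed, Lemma 3(i) gives $\langle\xi,u_{\lambda'}\rangle\gtrsim\sqrt{d(\lambda')/n}$, while Lemma 1(i) gives $|\langle\xi,u_\lambda\rangle|\lesssim\sqrt{\bar d(\lambda)/n}$. Apply (16) to the difference, with $D=d(\lambda')$.
2. We have $\lambda_2\gtrsim\rho(\lambda)$ and $\lambda_2'=0$. Indeed, Lemma 3(ii) gives $\langle u_\lambda-u_{\lambda'},\psi\rangle_\Sigma\gtrsim1$.

If $d(\lambda)\ge Ld_*$, then $b\le d^{-a-1/2}\le L^{-a-3/2}d/n$. Fix $L\ge1/c_1$ so large that every such $\lambda$ either is variance dominated or has $\lambda_2\gtrsim\rho$.

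For (c), take a large constant $T'$, and choose $\lambda^\circ=(\lambda_1^\circ,0)$ with $d(\lambda^\circ)$ within a factor 2 of $T'nm^{-2/3}$. Then $d(\lambda^\circ)/d_*\to\infty$, so $\lambda^\circ$ is variance dominated and $\rho(\lambda^\circ)\asymp m^{-1/3}$ for fixed $T'$. Let $\mathcal S$ be the complement in $\Lambda$ of

$$\{\lambda:\ \lambda\text{ is variance dominated and }d(\lambda)\ge c_1d(\lambda^\circ)\}.$$

Each point of $\mathcal S$ is separated from $\lambda^\circ$ by situation 1 or 2. By Lemma 7 and Theorem 1(c), with probability bounded below,

$$\|\hat\beta-\beta^*\|_1\ge c\,d(\lambda^\circ)^{(a+1)/2}n^{-1/2}\ge c\,T'^{(a+1)/2}R_n,$$

where $c$ does not depend on $T'$. This proves (c).

For (d), choose instead $\lambda^\circ=(\lambda_1^\circ,0)$ with $b(\lambda^\circ)\asymp m^{-2/3}$. Then $\bar d(\lambda^\circ)=d_*$ and $\rho(\lambda^\circ)\asymp m^{-1/3}$. Take $\mathcal S=\{\lambda:d(\lambda)\ge Ld_*\}$. Its variance dominated points are separated from $\lambda^\circ$ by situation 1, with the roles reversed, and its other points by situation 2. So with probability bounded below, $d(\hat\lambda)<Ld_*<d_0$. On this event, Theorem 1(b) and (20) give

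$$\|\hat\beta-\beta^*\|_2=O_P(d_*^{a/2}m^{-1/3})=o_P(R_n).\qquad∎$$

**Proof of Theorem 3.** Condition on a training sample in the good event. The held-out logistic loss of $\hat\beta_\lambda$ minus that of $\beta^*$ has mean $\frac12\|h_\lambda\|_H^2+O(\rho^3)\asymp\rho^2$. The loss is 1-Lipschitz, so the variance is $O(\rho^2/m)$. By Chebyshev's inequality, the probability that this difference deviates from its mean by half the mean, for some $\lambda$ and some fold, is $O(|\Lambda|/(m\rho_*^2))=o(1)$.

Hence $\rho(\hat\lambda)\asymp\rho_*$ with probability tending to one. Then $\bar d(\hat\lambda)\lesssim d_*=o(d_0)$, and Theorem 1 gives both claims. ∎
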